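# THE LEAST DIMENSION OF GENERALIZED MOVING SETS FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harms, Kanzow, and Stein proved that the regularized gap function of a quasi-variational inequality in $\mathbb R^n$ with smooth data is continuously differentiable if the constraint sets are generalized moving sets $c(x)+Q(x)K$, where $K\subseteq\mathbb R^p$, $p\le n$, and $Q(x)$ has full rank. We ask how far this description reaches when $p>n$ is admitted. For $n\ge2$, every system of $m$ smooth convex inequalities whose solution set is nonempty, bounded, and satisfies LICQ is locally of this form, and we study the least $p$ that suffices for all such systems. For $m=1$ it is exactly $n+r$, where $r$ is the least number admitting a nonsingular bilinear map $\mathbb R^{n-1}\times\mathbb R^n\to\mathbb R^r$. This value is $3n-O(\log n)$, and it equals $2n$ precisely for $n=2,4,8$. For $m\ge n$ the least dimension is exactly $n^2+n$. For the remaining $m$, our bounds differ by less than $n$ and coincide if $n-1$ is a power of two. The lower bounds persist if one only has to reproduce, for all constant operators, the value and gradient of the gap function at a single point.

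**Key Words:** Quasi-variational inequality, regularized gap function, generalized moving set, nonsingular bilinear map, generalized Nash equilibrium problem, Finsler metric.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a function, and let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed convex values. The quasi-variational inequality (QVI) asks for a point $x\in S(x)$ with $F(x)^T(y-x)\ge0$ for all $y\in S(x)$. For fixed $\alpha>0$, its regularized gap function is

$$g_\alpha(x):=-\inf_{y\in S(x)}\varphi_\alpha(x,y),\qquad \varphi_\alpha(x,y):=F(x)^T(y-x)+\frac\alpha2\|y-x\|^2. \tag{1}$$

We compare two descriptions of $S$. To include the strategy sets of a game, we allow $x\in\mathbb R^d$ and $y\in\mathbb R^k$, with $d\ge1$ and $k\ge2$ throughout. A QVI has $d=k=n$. The first description is a system of inequalities,

$$S(x)=\{y\in\mathbb R^k\mid s_i(x,y)\le0,\ i=1,\dots,m\}. \tag{2}$$

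The second is a *generalized moving set*,

$$S(x)=c(x)+Q(x)K, \tag{3}$$

with a fixed closed convex set $K\subseteq\mathbb R^p$ and continuously differentiable $c(x)\in\mathbb R^k$ and $Q(x)\in\mathbb R^{k\times p}$. We consider systems (2) that are regular at a point $\bar x$ in the following sense.

**Assumption 1.1**

*(a) Each $s_i$ is of class $C^\infty$, and convex in $y$.*

*(b) The set $S(\bar x)$ is nonempty and bounded.*

*(c) At every $y\in S(\bar x)$, the gradients $\nabla_ys_i(\bar x,y)$ of the active constraints are linearly independent (LICQ).*

These conditions imply the Slater condition for $S(\bar x)$. For $m=1$, the Slater condition in turn implies (c).

The function (1) was introduced for constant $S$ by Fukushima [11], and for QVIs by Dietrich [8] and Taji [17]. Moving sets with $Q=I$ go back at least to Chan and Pang [6], and Dietrich observed that they have a smooth gap function. Harms, Kanzow, and Stein introduced the form (3) with $p\le n$ and $Q(x)$ of full rank, and extended this observation to it [14, Proposition 3.4]. They also suggested nonlinear images of a fixed set [14, Remark 3.5], and they treated (2) under LICQ by a separate argument [14, Theorem 5.5]. A dual approach to smoothness is given in [13].

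Under the rank condition of [14], all sets $S(x)$ are affinely equivalent. For $p>n$ they are instead different projections of one set. The subproblem in (1) still has the fixed feasible set $K$, at the price of $p$ variables. The scope of the moving set technique is therefore measured by the following number.

**Definition 1.2** *$p^*(k,d,m)$ is the least $p$ such that every system (2) satisfying Assumption 1.1 has a representation (3) with $K\subseteq\mathbb R^p$ on some neighborhood of $\bar x$.*

Let $r(l,d)$ be the least $r$ for which there is a bilinear map $\mathbb R^l\times\mathbb R^d\to\mathbb R^r$ that vanishes only if one of its arguments does. Our main result, Theorem 5.1, shows that $p^*$ is finite, that

$$p^*(k,d,1)=k+r(k-1,d),\qquad\quad p^*(k,d,m)=k(d+1)\quad\text{for } m\ge k,$$

and gives two-sided bounds for $1<m<k$. Thus, already for one constraint, the limit of the technique is tied to division algebras and to vector fields on spheres. The lower bound for $m=1$ is attained by a single polynomial constraint, simultaneously at all points $\bar x$.

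The closest earlier results known to us belong to Finsler geometry. In dual terms, an isometric immersion $f$ into a normed space is a representation (3) with $c=0$ and $Q=\nabla f$. Burago and Ivanov showed that compact Finsler manifolds embed into finite-dimensional normed spaces [4], and that Finsler surfaces embed locally in dimension four [5]. Ivanov [16] showed that dimension three does not suffice for such embeddings. These results anticipate the value $p^*(2,2,1)=4$. We are not aware of an earlier determination of $p^*$ in higher dimensions. Our lower bound also extends Ivanov's to manifolds of every dimension (Corollary 5.4).

Section 2 extends the smoothness result of [14] to $p>n$ and collects facts about $r(l,d)$. Section 3 contains the examples that give the lower bounds, and Section 4 constructs the representations. The two are combined in Section 5, which also treats generalized Nash equilibrium problems. Section 6 lists what remains open.

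As in [14], $\nabla f$ is the transposed Jacobian of $f$. Norms are Euclidean, $\langle\cdot,\cdot\rangle$ is the trace inner product of matrices, and from now on "smooth" means $C^\infty$. A compact convex set is *strictly convex* if every nonzero linear function has exactly one maximizer on it.

## 2 Preliminaries on Moving Sets and Bilinear Maps

### 2.1 Generalized Moving Sets with $p>n$

We first check that the argument of [14] does not require $p\le n$. Put $\psi_\alpha(x,z):=\varphi_\alpha(x,c(x)+Q(x)z)$.

**Proposition 2.1** *Let $d=k=n$, and let (3) hold on an open set on which $F$, $c$, and $Q$ are continuously differentiable and $Q(x)$ has rank $n$. If $K$ is compact and strictly convex, then $g_\alpha$ is continuously differentiable there, and $\nabla g_\alpha(x)=-\nabla_x\psi_\alpha(x,z)$ for every minimizer $z$ of $\psi_\alpha(x,\cdot)$ on $K$.*

**Proof.** By strong convexity of $\varphi_\alpha(x,\cdot)$, all minimizers $z$ have the same image $y=c(x)+Q(x)z$. Let $w:=\nabla_y\varphi_\alpha(x,y)$. If $w=0$, then $\nabla_x\psi_\alpha(x,z)=\nabla_x\varphi_\alpha(x,y)$ for all of them. If $w\neq0$, then $z$ minimizes the nonzero linear function $w^TQ(x)z$ on $K$ and is therefore unique.

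In both cases $\nabla_x\psi_\alpha(x,z)$ does not depend on the minimizer, so Danskin's Theorem gives Gâteaux differentiability and the formula. The gradient is continuous because $K$ is compact and limits of minimizers are minimizers. $\square$

### 2.2 Nonsingular Bilinear Maps

A bilinear map is *nonsingular* if it vanishes only when one of its arguments does. Writing its components as $w^TV_h\xi$, we see that $r(l,d)$ is the least dimension of a subspace $W\subseteq\mathbb R^{l\times d}$ with

$$w^TW\xi\ne\{0\}\qquad\text{for all } w\in\mathbb R^l\setminus\{0\},\ \xi\in\mathbb R^d\setminus\{0\}. \tag{4}$$

Equivalently, $V\mapsto V^Tw$ maps $W$ onto $\mathbb R^d$ for every $w\ne0$. The following known facts serve only to evaluate our formulas; see [10] for an overview of this subject.

**Proposition 2.2**

*(a) The function $r$ is nondecreasing in both arguments, and $\max\{l,d\}\le r(l,d)\le l+d-1$.*

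*(b) If the binary expansions of $l-1$ and $d-1$ have no digit one in common, then $r(l,d)=l+d-1$.*

*(c) Let $d$ be an odd multiple of $2^{4a+b}$ with $0\le b\le3$, and put $\rho(d):=8a+2^b$. Then $r(l,d)=d$ if and only if $l\le\rho(d)$.*

*(d) For $n\ge2$, we have $r(n-1,n)\ge2n-6\lceil\log_2n\rceil$.*

**Proof.** Part (a) is elementary, with the upper bound given by multiplication of polynomials. Part (b) is due to Hopf [15], and (c) to Hurwitz, Radon, and Adams [1].

For (d), let $r:=r(n-1,n)$. Since $r>n-1$, a nonsingular bilinear map $\mathbb R^{n-1}\times\mathbb R^{n-1}\to\mathbb R^r$ yields an immersion of $\mathbb RP^{n-2}$ into $\mathbb R^{r-1}$ [12]. By [7], $\mathbb RP^{2(e+a(e)-1)}$ does not immerse into $\mathbb R^{4e-2a(e)}$ for $e\ge1$, where $a(e)$ is the binary digit sum of $e$.

Take $L:=\lceil\log_2n\rceil$ and $e:=\lfloor n/2\rfloor-L$. If $e\ge1$, then $a(e)\le L$ and $2(e+a(e)-1)\le n-2$, so $r\ge4e-2L+2\ge2n-6L$. If $e\le0$, then $2n-6L\le n\le r$. $\square$

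## 3 Lower Bounds

### 3.1 A First-Order Condition

The lower bounds require much less than a representation (3).

**Definition 3.1** *Let $K\subseteq\mathbb R^p$ be any nonempty set, let $c$ and $Q$ be differentiable at $\bar x$, and put $\tilde S(x):=c(x)+Q(x)K$. We call $\tilde S$ a* $p$-dimensional model *of $S$ at $\bar x$ if at least one of the following holds:*

*(i) $\tilde S(x)=S(x)$ for all $x$ near $\bar x$.*

*(ii) $d=k$, the set $\tilde S(\bar x)$ is closed, and for every constant $F$ the regularized gap function $\tilde g_\alpha$ of $\tilde S$ is differentiable at $\bar x$, with the same value and gradient as $g_\alpha$.*

The next lemma shows that, up to an affine field, a model supplies only a $(p-k)$-dimensional space of velocities. Related identities for sections of a unit ball in $\mathbb R^3$ are used in [16].

**Lemma 3.2** *Let Assumption 1.1 hold, and let $S$ have a $p$-dimensional model at $\bar x$. Then there are a subspace $W\subseteq\mathbb R^{k\times d}$ with $\dim W\le p-k$ and an affine map $A:\mathbb R^k\to\mathbb R^{k\times d}$ such that, for each $y\in S(\bar x)$, some $V\in A(y)+W$ satisfies*

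$$\nabla_xs_i(\bar x,y)+V^T\nabla_ys_i(\bar x,y)=0\qquad\text{for all } i \text{ with } s_i(\bar x,y)=0. \tag{5}$$

**Proof.** In both cases $\tilde S(\bar x)=S(\bar x)$. In case (ii) this follows from

$$g_\alpha(\bar x)=\frac1{2\alpha}\|F\|^2-\frac\alpha2\operatorname{dist}^2\big(\bar x-F/\alpha,\,S(\bar x)\big)$$

and the same identity for $\tilde S$, because a closed set is determined by its distance function. Since $S(\bar x)$ has interior points, $Q(\bar x)$ has a right inverse $R$.

Let $J(z)$ be the Jacobian of $x\mapsto c(x)+Q(x)z$ at $\bar x$. It is affine in $z$. Put

$$A(y):=J\big(R(y-c(\bar x))\big),\qquad W:=\{J(z)-J(0)\mid Q(\bar x)z=0\}.$$

Then $\dim W\le p-k$. Given $y\in S(\bar x)$, choose $z\in K$ with $c(\bar x)+Q(\bar x)z=y$. The matrix $V:=J(z)$ lies in $A(y)+W$. Let $i$ be active at $y$.

In case (i), the function $x\mapsto s_i(x,c(x)+Q(x)z)$ has a local maximum at $\bar x$, which gives (5).

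In case (ii), take $F:=-\nabla_ys_i(\bar x,y)-\alpha(y-\bar x)$, so that $\nabla_y\varphi_\alpha(\bar x,y)=-\nabla_ys_i(\bar x,y)$. Then $y$ solves the subproblem in (1) at $\bar x$, and its multiplier is the $i$-th unit vector. Under LICQ, $g_\alpha$ is differentiable and its gradient is the negative $x$-gradient of the Lagrange function [14, Theorem 5.5]. Hence

$$\nabla g_\alpha(\bar x)=-\nabla_x\varphi_\alpha(\bar x,y)-\nabla_xs_i(\bar x,y).$$

On the other hand, $-\psi_\alpha(\cdot,z)\le\tilde g_\alpha$ with equality at $\bar x$, so

$$\nabla\tilde g_\alpha(\bar x)=-\nabla_x\psi_\alpha(\bar x,z)=-\nabla_x\varphi_\alpha(\bar x,y)+V^T\nabla_ys_i(\bar x,y).$$

Equating the two gradients gives (5). $\square$

### 3.2 One Constraint

Put $r:=r(k-1,d)$ and $N:=d+kd(r+k)+1$. Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $2N$. For $q_0\in\mathcal P$ and $q\in\mathcal P^d$, consider the constraint

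$$s(x,y):=(1+\|x\|^2)\big((1+\|y\|^2)^N-2\big)+q_0(y)+x^Tq(y). \tag{6}$$

The $y$-Hessian of the first term is at least $2N(1+\|x\|^2)(1+\|y\|^2)^{N-1}I$. Hence there is an open box $\mathcal O$ around the origin of $\mathcal P^{d+1}$ such that, for $(q_0,q)\in\mathcal O$, we have $\nabla^2_{yy}s(x,y)\succeq I$ and $s(x,0)<0$ for all $x$ and $y$. Assumption 1.1 then holds at every $\bar x$.

**Theorem 3.3** *For all $(q_0,q)\in\mathcal O$ outside a nowhere dense null set, the mapping $S$ defined by (6) has no model of dimension $p<k+r(k-1,d)$ at any point $\bar x\in\mathbb R^d$.*

**Proof.** We use three standard facts about semialgebraic sets [9, Chapters 4 and 6]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber.

Let $\Pi$ be the vector space of tuples $\pi=(\bar x,V_1,\dots,V_{r-1},A)$, where $\bar x\in\mathbb R^d$, $V_h\in\mathbb R^{k\times d}$, and $A:\mathbb R^k\to\mathbb R^{k\times d}$ is affine. Its dimension is $d+kd(r-1)+kd(k+1)=N-1$.

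We claim that for each $\pi$ there are pairwise distinct unit vectors $w_1,\dots,w_N\in\mathbb R^k$ and unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$ with

$$w_l^TV_h\xi_l=0\qquad\text{for all } h \text{ and } l. \tag{7}$$

Suppose that $w_1,\dots,w_{l-1}$ have been found, and choose a linear hyperplane $H\subset\mathbb R^k$ containing none of them. By the definition of $r$, the bilinear map $H\times\mathbb R^d\to\mathbb R^{r-1}$ with components $w^TV_h\xi$ vanishes at a pair of unit vectors. Take this pair as $(w_l,\xi_l)$. This proves the claim. We fix a choice of these vectors that is semialgebraic in $\pi$.

For $(\pi,q_0,q)\in\Pi\times\mathcal O$, let $y_l$ be the unique maximizer of $w_l^Ty$ on $S(\bar x)$. Then $\nabla_ys(\bar x,y_l)$ is a positive multiple of $w_l$, so the points $y_l$ are pairwise distinct. Let $\mathcal E\subseteq\Pi\times\mathcal O$ be the semialgebraic set defined by

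$$q(y_l)^T\xi_l+\nabla_ys(\bar x,y_l)^TA(y_l)\xi_l=0,\qquad l=1,\dots,N. \tag{8}$$

Suppose that $S$ has a model with $p<k+r$ at some $\bar x$. The space $W$ from Lemma 3.2 is then spanned by matrices $V_1,\dots,V_{r-1}$, and together with $\bar x$ and $A$ they form a tuple $\pi$. Multiplying (5) at $y_l$ by $\xi_l$ and using (7), we obtain (8). Thus $(q_0,q)$ belongs to the projection of $\mathcal E$ onto $\mathcal O$. It remains to show that $\dim\mathcal E<\dim\mathcal O$.

Consider the map

$$\mathcal E\to\Pi\times\mathcal P,\qquad(\pi,q_0,q)\mapsto(\pi,\,q_0+\bar x^Tq).$$

On each fiber, the function $s(\bar x,\cdot)$ and hence the points $y_l$ are fixed, and $q$ determines $q_0$. There, (8) is a system of $N$ affine equations for $q$. These equations are independent, since $\xi_l\ne0$ and polynomials in $\mathcal P$ interpolate arbitrary values at $N$ distinct points. Consequently,

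$$\dim\mathcal E\le(N-1+\dim\mathcal P)+(d\dim\mathcal P-N)=\dim\mathcal O-1.$$

The projection of $\mathcal E$ is therefore a nowhere dense null set. $\square$

### 3.3 Several Constraints

**Theorem 3.4** *Let $m\ge2$ and $j:=\min\{m,k\}$. There is a system (2) that satisfies Assumption 1.1 at $\bar x=0$ and all of whose models at $0$ have dimension*

$$p\ge k+(j-1)d+r(k-j+1,d).$$

**Proof.** Since constraints $s_i\equiv-1$ may be added, we can assume $m=j$.

*Step 1: The example.* Choose $\omega>0$ so large that $\sin(\omega t)$ has at least $kd+2$ zeros in $(-1/k,1/k)$, and put

$$\phi_1(y):=\|y\|^2,\qquad\phi_i(y):=\|y\|^2+\omega^{-2}\sin(\omega y_i),\quad i=2,\dots,j.$$

These functions satisfy $\nabla^2\phi_i\succeq I$. By Sard's Theorem, there are vectors $b$ arbitrarily close to $(1,\dots,1)$ such that $(b_i)_{i\in\mathcal I}$ is a regular value of $(\phi_i)_{i\in\mathcal I}$ for every nonempty index set $\mathcal I$. We take $b$ so close that all $b_i$ lie in $(1/2,2)$ and each equation

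$$\omega^{-2}\sin(\omega t)=b_i-b_1,\qquad i=2,\dots,j,$$

still has at least $kd+2$ solutions in $(-1/k,1/k)$. Let $t_1,\dots,t_{kd+2}$ be distinct such solutions for $i=2$, and fix one such solution $\tau_i$ for each $i\ge3$.

Let $M(t)$ be a $k\times d$ matrix whose entries are the monomials $t^2,\dots,t^{kd+1}$. Let $\chi$ be a smooth function with compact support that equals one for $\|y\|\le2$. Define

$$s_i(x,y):=(1+\|x\|^2)\big(\phi_i(y)-b_i\big)-\varepsilon\chi(y)\nabla\phi_i(y)^TM(y_2)x.$$

For small $\varepsilon>0$ these functions are convex in $y$. The set $S(0)$ contains the origin, lies in the ball of radius two, and satisfies LICQ by the choice of $b$. Thus Assumption 1.1 holds.

*Step 2: A matrix orthogonal to $W$.* Take $A$ and $W$ from Lemma 3.2, and suppose that

$$\dim W<(j-1)d+r(k-j+1,d).$$

Let $E:=\operatorname{span}\{e_2,\dots,e_j\}$. We claim that there are a unit vector $w\in E^\perp$ and a matrix $\Lambda\ne0$ that is orthogonal to $W$ and has its columns in $E+\mathbb Rw$.

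Consider the map that sends $V\in W$ to its rows $2,\dots,j$. If it is not onto $\mathbb R^{(j-1)\times d}$, there is such a $\Lambda$ with columns in $E$, and $w$ is arbitrary. Otherwise its kernel $W_0$ has dimension less than $r(k-j+1,d)$. Then $w^TW_0\xi=\{0\}$ for some unit vectors $w\in E^\perp$ and $\xi\in\mathbb R^d$. On $W$, the functional $V\mapsto w^TV\xi$ thus depends only on the rows $2,\dots,j$, so it equals $\langle\Lambda_0,V\rangle$ for some $\Lambda_0$ with columns in $E$. The matrix $\Lambda:=w\xi^T-\Lambda_0$ proves the claim.

*Step 3: The contradiction.* Put $o(t):=te_2+\sum_{i=3}^j\tau_ie_i$. Since $\|o(t_l)\|^2\le1/4$, we may define

$$y_l^\pm:=o(t_l)\pm\sqrt{b_1-\|o(t_l)\|^2}\;w.$$

For $x=0$, all $j$ constraints are active at $y_l^\pm$. Their gradients are linearly independent and lie in the $j$-dimensional space $E+\mathbb Rw$, so they span it. Hence (5) states that, for some $V\in A(y_l^\pm)+W$, the columns of $V-\varepsilon M(t_l)$ are orthogonal to $E+\mathbb Rw$. It follows that

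$$\langle\Lambda,A(y_l^\pm)\rangle=\varepsilon\langle\Lambda,M(t_l)\rangle.$$

Averaging over the two signs shows that the polynomial $\varepsilon\langle\Lambda,M(t)\rangle-\langle\Lambda,A(o(t))\rangle$ has $kd+2$ zeros. Its degree is at most $kd+1$, so it vanishes identically. Since $A(o(t))$ is affine in $t$, its coefficients of $t^2,\dots,t^{kd+1}$ are the entries of $\varepsilon\Lambda$. This contradicts $\Lambda\ne0$. $\square$

## 4 Construction of Generalized Moving Sets

### 4.1 A Lifting Lemma

We now show that a sufficiently large space of velocities yields an exact representation. All second-order errors are absorbed by a strongly concave scalar factor, in the spirit of the Finsler embeddings in [4, 5]. The auxiliary parameter $\theta$ is needed in Section 4.3.

**Lemma 4.1** *Let $\Theta$ be a compact interval and $U\subseteq\mathbb R^d$ an open neighborhood of $0$. Let $\sigma_1,\dots,\sigma_m$ be smooth functions of $(\theta,x,v)\in\Theta\times U\times\mathbb R^l$ that are convex in $v$, and put*

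$$\Sigma(\theta,x):=\{v\mid\sigma_i(\theta,x,v)\le0,\ i=1,\dots,m\}.$$

*Assume that $\sigma_i(\theta,0,0)<0$ and that $\Sigma(\theta,0)$ is bounded, for all $i$ and $\theta$. Let $W\subseteq\mathbb R^{l\times d}$ be a subspace such that the map*

$$W\to(\mathbb R^d)^{\mathcal I},\qquad V\mapsto\big(V^T\nabla_v\sigma_i(\theta,x,v)\big)_{i\in\mathcal I}, \tag{9}$$

*is onto whenever $x=0$, $v\in\Sigma(\theta,0)$, and $\mathcal I$ is the active set at $v$. For $\delta>0$, put*

$$B:=\{x\mid\|x\|\le\delta\},\qquad P(x)(a,V):=\big(1-\|x\|^2/\delta\big)(a+Vx).$$

*If $\delta$ is small enough, then for all $\theta\in\Theta$, $x\in B$, and $v\in\Sigma(\theta,x)$ there is a point $\zeta=\zeta(\theta,x,v)\in\mathbb R^l\times W$ with*

$$P(x)\zeta=v,\qquad\sigma_i\big(\theta,x',P(x')\zeta\big)<0\quad\text{for all } x'\in B\setminus\{x\}\text{ and all } i. \tag{10}$$

*The function $\zeta$ is bounded. For $m=1$, its restriction to $\{\sigma_1=0\}$ is continuous.*

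**Proof.** There is an $\varepsilon\in(0,1)$ such that the following holds for all $\theta$, all $\|x\|\le\varepsilon$, and all $v\in\Sigma(\theta,x)$:

- $x\in U$, $\|v\|\le1/\varepsilon$, and $\sigma_i(\theta,x,0)\le-2\varepsilon$ for all $i$;
- for $\mathcal I:=\{i\mid\sigma_i(\theta,x,v)\ge-\varepsilon\}$, the map (9) has a right inverse of norm at most $1/\varepsilon$.

For the first item, note that $\max_i\sigma_i(\theta,0,\cdot)$ is negative at the origin and positive on a large sphere. Both properties persist under small changes of $(\theta,x)$, so convexity and compactness of $\Theta$ give the assertion. If the second item failed along a sequence $\varepsilon\to0$, a subsequence would have constant $\mathcal I$ and converge to a feasible point with $x=0$ at which all $i\in\mathcal I$ are active. There (9) is onto, so it has bounded right inverses nearby, a contradiction.

Let $\delta\le\varepsilon/2$ and $\kappa(x):=1-\|x\|^2/\delta$. On $B$ we have

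$$1-\delta\le\kappa\le1,\qquad\|\nabla\kappa\|\le2,\qquad\nabla^2\kappa=-\tfrac2\delta I.$$

Below, the constants in $O(\cdot)$ do not depend on $\delta,\theta,x,x'$, or $v$. Fix $(\theta,x,v)$, and for $V\in W$ define

$$\ell(x'):=\frac v{\kappa(x)}+V(x'-x),\qquad\eta(x'):=\kappa(x')\ell(x'),\qquad f_i(x'):=\sigma_i(\theta,x',\eta(x')).$$

Then $\eta(x)=v$, and $\eta(x')=P(x')\zeta$ for $\zeta:=(\ell(0),V)$. With all derivatives of $\sigma_i$ taken at $(\theta,x,v)$,

$$\nabla f_i(x)=\nabla_x\sigma_i+\frac{v^T\nabla_v\sigma_i}{\kappa(x)}\nabla\kappa(x)+\kappa(x)V^T\nabla_v\sigma_i.$$

Choose $V$ as the element of $W$ of least norm for which $\nabla f_i(x)=0$ for all $i\in\mathcal I$. By the second item, $V=O(1)$, so $\zeta$ is bounded. If $m=1$ and $\sigma_1=0$, then $V$ is the least-norm solution of a surjective linear system with continuous data, and is therefore continuous.

On $B$ we now have $\ell=v+O(\delta)$, $\eta=v+O(\delta)$, and $\nabla\eta=O(1)$. The second derivative of $\eta$ in a unit direction $h$ is

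$$-\tfrac2\delta\,\ell+2(\nabla\kappa^Th)Vh=-\tfrac2\delta\,v+O(1).$$

The chain rule therefore gives

$$\nabla^2f_i(x')=-\tfrac2\delta\big(v^T\nabla_v\sigma_i(\theta,x,v)\big)I+O(1)\qquad\text{for } x'\in B.$$

For $i\in\mathcal I$, convexity yields $v^T\nabla_v\sigma_i(\theta,x,v)\ge\sigma_i(\theta,x,v)-\sigma_i(\theta,x,0)\ge\varepsilon$. For small $\delta$, the function $f_i$ is thus strictly concave on $B$. It is stationary at $x$, so $f_i(x')<f_i(x)\le0$ for $x'\ne x$. For $i\notin\mathcal I$, we have $f_i\le-\varepsilon+O(\delta)<0$ on $B$. This proves (10). $\square$

### 4.2 Several Constraints

**Theorem 4.2** *Let Assumption 1.1 hold and $j:=\min\{m,k\}$. Then (3) holds near $\bar x$ with smooth $c$ and $Q$, a compact convex set $K$, and $p\le2k+j(d-1)$.*

**Proof.** After translations, $\bar x=0$ and the origin is a Slater point of $S(0)$. Put $u:=k+j(d-1)$. We show that the span $W$ of almost every tuple $V_1,\dots,V_u\in\mathbb R^{k\times d}$ satisfies the hypothesis of Lemma 4.1 with $\sigma_i:=s_i$.

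Let $\mathcal I\neq\emptyset$ be an active set that occurs in $S(0)$. By LICQ, $|\mathcal I|\le j$, and the points of $S(0)$ with active set $\mathcal I$ form a manifold of dimension $k-|\mathcal I|$. If (9) is not onto at such a point $y$, there is a unit vector $\xi=(\xi_i)\in(\mathbb R^d)^{\mathcal I}$ such that every $V_h$ is orthogonal to

$$\sum_{i\in\mathcal I}\nabla_ys_i(0,y)\,\xi_i^T.$$

This matrix is nonzero by LICQ. Hence the tuples $(y,\xi,V_1,\dots,V_u)$ with this orthogonality property form a manifold of dimension

$$(k-|\mathcal I|)+(|\mathcal I|d-1)+u(kd-1)<ukd.$$

Its projection to the tuples $(V_1,\dots,V_u)$ is a null set, as required.

Apply Lemma 4.1, and let $K\subseteq\mathbb R^k\times W$ be the closed convex hull of all points $\zeta$. It is compact. For $x\in B$, the first part of (10) gives $S(x)\subseteq P(x)K$. The two parts together show that $P(x)$ maps every $\zeta$ into the closed convex set $S(x)$, which gives the reverse inclusion. $\square$

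### 4.3 One Constraint

For $m=1$, a direct use of Lemma 4.1 gives $p=k+r(k,d)$, which may exceed the lower bound. To close the gap, we fix two opposite boundary points and lift only the slices between them.

**Theorem 4.3** *Let Assumption 1.1 hold with $m=1$. Then (3) holds near $\bar x$ with smooth $c$ and $Q$, a compact convex set $K$, and $p=k+r(k-1,d)$. If the sets $S(x)$ are strictly convex, then $K$ can be chosen strictly convex.*

**Proof.** Let $\bar x=0$ and $s:=s_1$.

*Step 1: Normalization.* By Sard's Theorem, the Gauss map of the smooth compact hypersurface $\partial S(0)$ has two opposite regular values. After a rotation they are $\pm e_1$. Write $y=(t,u)\in\mathbb R\times\mathbb R^{k-1}$. At boundary points $y^\pm$ with outer normals $\pm e_1$, we have

$$s=0,\qquad\nabla_us=0,\qquad\pm\partial_ts>0,\qquad\nabla^2_{uu}s\succ0, \tag{11}$$

where the last property follows from regularity and convexity. The Jacobian of $(s,\nabla_us)$ with respect to $(t,u)$ is block triangular and nonsingular at these points. Hence they extend to smooth functions $y^\pm(x)$ that satisfy (11) for $x$ near $0$.

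The substitution

$$y=\tfrac{1+t}2\,y^+(x)+\tfrac{1-t}2\,y^-(x)+(0,u)$$

is affine and invertible in $(t,u)$, and smooth in $x$. It therefore suffices to represent the transformed sets, and we may assume that (11) holds with $y^\pm(x)=(\pm1,0)$. By convexity and (11), the set $S(x)$ lies in the slab $|t|\le1$ and meets the boundary of the slab only in $(\pm1,0)$. Moreover, $s(x,t,0)<0$ for $|t|<1$.

*Step 2: Rescaled slices.* For $0<\theta<\pi$ and $v\in\mathbb R^{k-1}$, put

$$\sigma(\theta,x,v):=\frac{s(x,\cos\theta,v\sin\theta)}{\sin^2\theta}.$$

By (11), the numerator and its $\theta$-derivative vanish at $\theta=0$ and $\theta=\pi$. Taylor's formula with integral remainder shows that $\sigma$ extends smoothly to $\Theta:=[0,\pi]$. Its values at the two end points are

$$\tfrac12\Big(v^T\nabla^2_{uu}s(x,\pm1,0)\,v-|\partial_ts(x,\pm1,0)|\Big).$$

For every $\theta\in\Theta$, the function $\sigma(\theta,x,\cdot)$ is thus convex, is negative at the origin, and has a bounded sublevel set $\Sigma(\theta,x)$. In particular, $\nabla_v\sigma\ne0$ wherever $\sigma=0$. Furthermore,

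$$S(x)=\{(\cos\theta,v\sin\theta)\mid\theta\in\Theta,\ v\in\Sigma(\theta,x)\}. \tag{12}$$

*Step 3: Lifting.* Choose $W\subseteq\mathbb R^{(k-1)\times d}$ of dimension $r(k-1,d)$ with property (4). Then Lemma 4.1 applies to $\sigma$. On the $p$-dimensional space $\mathbb R\times(\mathbb R^{k-1}\times W)$, define

$$Q(x)(t,\zeta):=(t,P(x)\zeta),\qquad z(\theta,x,v):=\big(\cos\theta,\ \sin\theta\cdot\zeta(\theta,x,v)\big).$$

By (10) and (12), we have $Q(x)z(\theta,x,v)=(\cos\theta,v\sin\theta)$, and $Q(x')z(\theta,x,v)\in S(x')$ for all $x'\in B$. The closed convex hull $K$ of all these points is compact and satisfies $Q(x)K=S(x)$ on $B$. This proves the first assertion.

*Step 4: Strict convexity.* Let the sets $S(x)$ be strictly convex. We replace $K$ by a different set, using an argument familiar from convex extension problems (cf. [2]). The set

$$\Gamma:=\{\gamma=(\theta,x,v)\mid \theta\in\Theta,\ x\in B,\ \sigma(\theta,x,v)=0\}$$

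is compact, and $z$ is continuous on it. For fixed $x$, the points $y(\gamma):=(\cos\theta,v\sin\theta)$ run through $\partial S(x)$. With $b(\gamma):=Q(x)^T\nabla_ys(x,y(\gamma))$, we claim that

$$b(\gamma)^T\big(z(\gamma)-z(\gamma')\big)>0\qquad\text{for all }\gamma,\gamma'\in\Gamma\text{ with } z(\gamma)\ne z(\gamma'). \tag{13}$$

Write $\gamma'=(\theta',x',v')$. The left side is nonnegative because $Q(x)z(\gamma')\in S(x)$. If it is zero, strict convexity gives $Q(x)z(\gamma')=y(\gamma)$, and hence $\theta'=\theta$. If $\sin\theta=0$, then $z(\gamma)$ and $z(\gamma')$ both equal $(\cos\theta,0)$. Otherwise $P(x)\zeta(\gamma')=v$, and since $\sigma(\theta,x,v)=0$, (10) forces $x'=x$ and $v'=v$. This proves (13).

Let $\Delta$ be the diameter of $z(\Gamma)$. For $0<\tau\le\Delta$, let $\mu(\tau)$ be the minimum of the left side of (13) subject to $\|z(\gamma)-z(\gamma')\|\ge\tau$, and put $\mu(\tau):=\mu(\Delta)$ for $\tau>\Delta$. The function $\mu$ is nondecreasing, and it is positive by compactness. Therefore

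$$\omega(\tau):=\Delta^{-2}\int_0^\tau\lambda\,\mu(\lambda)\,d\lambda$$

is strictly increasing and strictly convex, grows quadratically, and satisfies $\omega\le\mu$ on $(0,\Delta]$. Define

$$\Phi(z):=\max_{\gamma\in\Gamma}\Big[b(\gamma)^T\big(z-z(\gamma)\big)+\omega\big(\|z-z(\gamma)\|\big)\Big],\qquad K:=\{z\mid\Phi(z)\le0\}.$$

Each bracket is strictly convex and coercive in $z$, and the maximum is attained. Hence $\Phi$ is strictly convex and coercive. Since $\omega\le\mu$, we have $z(\Gamma)\subseteq K$. Thus $K$ is compact and strictly convex.

The convex set $Q(x)K$ contains $\partial S(x)$, and hence $S(x)$. Conversely, $\omega\ge0$ shows that $Q(x)K$ lies in every supporting half-space of $S(x)$. Therefore $Q(x)K=S(x)$ on $B$. $\square$

In particular, a QVI with continuously differentiable $F$, one constraint satisfying Assumption 1.1, and strictly convex sets $S(x)$ is locally covered by Proposition 2.1.

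### 4.4 Nonlinear Moving Sets

The same device shows that the nonlinear images proposed in [14, Remark 3.5] locally give nothing beyond (3) with $p>n$, provided that they are compact, have interior points, and move in a $C^2$ manner.

**Proposition 4.4** *Let $Z$ be compact, and let $T(x,z)\in\mathbb R^k$ and its first two $x$-derivatives be continuous on $\mathbb R^d\times Z$. If the sets $S(x):=T(x,Z)$ are convex and $S(\bar x)$ has interior points, then (3) holds near $\bar x$ with $p=k(d+1)$. No smaller $p$ suffices for all such $T$.*

**Proof.** We may assume that $\bar x=0$ and, by continuity and convexity, that $S(x)$ contains a fixed ball around the origin for all $x$ near $0$. Let $B$ be the closed ball of radius $\delta$ around $0$, and put

$$\beta(x):=1+\|x\|^2/\delta,\qquad Q(x)(a,V):=\frac{a+Vx}{\beta(x)}\quad\text{for }(a,V)\in\mathbb R^k\times\mathbb R^{k\times d}.$$

For $x\in B$ and $z\in Z$, let $x'\mapsto a+Vx'$ be the first-order Taylor polynomial of $\beta\,T(\cdot,z)$ at $x$. Then $Q(x)(a,V)=T(x,z)$.

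The linearization of $\beta$ at $x$ is $\beta_1(x')=\beta(x')-\|x'-x\|^2/\delta$. On $B$ it satisfies $|\beta_1-1|\le4\delta$ and $\|\nabla\beta_1\|\le2$. The function $\beta_1T(\cdot,z)$ also has the Taylor polynomial $a+Vx'$ at $x$, and its second derivatives are bounded independently of small $\delta$. Hence

$$a+Vx'=\beta_1(x')\,T(x',z)+\frac{\|x'-x\|^2}{\delta}\,e\qquad\text{with } e=O(\delta),$$

uniformly in $x,x'\in B$ and $z\in Z$. For small $\delta$, the point $Q(x')(a,V)$ is thus a convex combination of $T(x',z)$ and $e$, both of which lie in $S(x')$. The closed convex hull $K$ of all pairs $(a,V)$ gives (3).

For optimality, take the example of Theorem 3.4 with $m=k$. By Theorem 4.2 it has the form $T(x,Z)$ near $0$, and it requires $p\ge k+(k-1)d+r(1,d)=k(d+1)$. $\square$

## 5 The Least Dimension and Its Applications

### 5.1 The Main Result

**Theorem 5.1** *Let $k\ge2$ and $d\ge1$.*

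*(a) $p^*(k,d,1)=k+r(k-1,d)$.*

*(b) $p^*(k,d,m)=k(d+1)$ for $m\ge k$.*

*(c) For $1<m<k$,*

$$k+(m-1)d+r(k-m+1,d)\ \le\ p^*(k,d,m)\ \le\ 2k+m(d-1).$$

*The two bounds coincide if the binary expansions of $k-m$ and $d-1$ have no digit one in common.*

**Proof.** Part (a) combines Theorems 3.3 and 4.3. Theorems 3.4 and 4.2 give the bounds in (c) and, because $r(1,d)=d$, also part (b). The last statement follows from Proposition 2.2 (b). $\square$

Proposition 2.2 evaluates these formulas for QVIs.

**Corollary 5.2** *Let $n\ge2$.*

*(a) We have $\max\{2n,\ 3n-6\lceil\log_2n\rceil\}\le p^*(n,n,1)\le3n-2$. The value is $2n$ if and only if $n\in\{2,4,8\}$, and it is $3n-2$ if $n-1$ is a power of two.*

*(b) For $2\le m\le n$, we have $(m+1)n\le p^*(n,n,m)\le(m+2)n-m$. The upper bound is attained if $m=n$ or if $n-1$ is a power of two.*

Table 1 lists the first values. The entries for $n=6,7$ follow from $8=r(4,5)\le r(n-1,n)\le r(7,8)=8$.

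| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $m=1$ | 4 | 7 | 8 | 13 | 14 | 15 | 16 | 25 |
| $m\ge n$ | 6 | 12 | 20 | 30 | 42 | 56 | 72 | 90 |

Table 1: The least dimension $p^*(n,n,m)$

**Remark 5.3** (a) LICQ cannot be replaced by the Slater condition. For the two constraints $\|y\|^2\le1\pm x_1$, the equations (5) are inconsistent at $\bar x=0$ and $\|y\|=1$. Their derivation in case (i) did not use LICQ, so no representation (3) exists near $0$ for any $p$.

(b) The restriction to a neighborhood cannot be dropped either, by a classical dimension argument (cf. [3, 4]). Take smooth convex functions of $y$, negative at the origin, whose zero sublevel sets are bounded and dense among the convex bodies with the origin in their interior. Joining them by a partition of unity in $x_1$ gives one constraint that satisfies Assumption 1.1 everywhere and runs through all these sets.

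Suppose that (3) holds on $\mathbb R^d$. Project $K$ onto the span of the rows of all $Q(x)$, take the closure, and pass to the affine hull. We may then assume that $K$ is compact and has interior points. Fix $N>k(p+1)$ distinct unit vectors, including all $\pm e_i$. The map that sends $(c,Q)$ to the $N$ support values of $c+QK$ is Lipschitz and proper, so its image is a closed null set in $\mathbb R^N$. By density, however, this image contains a neighborhood of $(1,\dots,1)$, a contradiction. $\Diamond$

### 5.2 Application to Generalized Nash Equilibrium Problems

Consider a game with $n$ variables in which player $\nu$ controls $n_\nu$ of them, where $2\le n_\nu<n$. In [14, Section 3.3], this player's strategy set is written as $c^\nu(x^{-\nu})+Q^\nu(x^{-\nu})K^\nu$ with $K^\nu\subseteq\mathbb R^{p_\nu}$ and $p_\nu\le n_\nu$.

Theorem 5.1 applies with $k=n_\nu$ and $d=n-n_\nu$. To cover locally all strategy sets given by one constraint that satisfies Assumption 1.1, one needs exactly

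$$p_\nu=n_\nu+r(n_\nu-1,\,n-n_\nu)\ \ge\ n.$$

In the worst case, a single player's fixed set therefore needs at least as many variables as the whole game. Exactly $n$ variables suffice if and only if $n_\nu-1\le\rho(n-n_\nu)$.

### 5.3 Application to Finsler Metrics

As in [16], norms and Finsler metrics need not be symmetric here.

**Corollary 5.4** *For every $n\ge2$, there is a smooth Finsler metric on $\mathbb R^n$ such that no nonempty open subset admits a $C^2$ isometric immersion into a normed space of dimension less than $n+r(n-1,n)$.*

**Proof.** Take $S$ from Theorem 3.3 with $d=k=n$. The sets $S(x)$ have smooth, positively curved boundaries and contain the origin in their interior, so their support functions form a smooth Finsler metric.

Any norm on $\mathbb R^p$ is the support function of a convex body $K$. If $f$ is an isometric immersion, then $S(x)$ and $\nabla f(x)K$ have the same support function and hence coincide. Theorem 3.3 gives $p\ge n+r(n-1,n)$. $\square$

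For $n=2$ this is the bound of [16]. For large $n$ it is $3n-O(\log n)$.

## 6 Final Remarks

Once $p>n$ is admitted, generalized moving sets locally describe every system that satisfies Assumption 1.1. The dimension required for one constraint is determined exactly by the nonsingular bilinear map problem, and the dimension required for arbitrarily many constraints is $n^2+n$.

Two questions remain open. We have not closed the gap in Theorem 5.1 (c) in general; for QVIs, it first appears at $n=4$. Moreover, the lower bounds use differentiability of $c$ and $Q$ at one point. By Rademacher's Theorem, Theorem 3.3 also covers locally Lipschitz $c$ and $Q$, but we do not know the least dimension when they are merely continuous.
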